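# Delay Disclosure with Employees and Contractors: None, Full, or Partial?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Weng, and Xiao (2024) study a platform that sells two fixed-price services, one staffed by employees and one by contractors, to customers who do not observe the queues. They leave open how waiting information should be disclosed. We determine, up to constant factors, how close disclosure can bring profit to its fluid upper bound in large markets. As in their model, each service is a first-come-first-served M/M/1 queue and waiting sensitivity is uniform on $[0,1]$. The provider commits to a disclosure rule and selects the equilibrium. Suppose that the fluid optimum serves the whole market, of size $\Lambda$, using both workforces, and let $y$ be the smaller of their two capacities. With no disclosure or full disclosure, the smallest loss is of order $\sqrt\Lambda$. With optimal disclosure it is of order
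$$\min\{\sqrt\Lambda,\ \sqrt y+\Lambda y^{-2/3}\}.$$
Partial disclosure thus reaches $\Lambda^{3/7}$ when $y$ is of order $\Lambda^{6/7}$, and no rule attains a smaller order. We also find the order of the loss under any cap on the price difference between the services.

**Key words:** blended workforce, delay information, Bayesian persuasion, staffing, pricing, lower bounds

## 1. Introduction

Many on-demand platforms run two versions of a service, one with employees and one with contractors. The platform sees both backlogs, while a customer sees only what the platform displays. Even if prices never change, the display can move demand from one workforce to the other.

Lu, Weng, and Xiao (2024), henceforth LWX, characterize optimal pricing and staffing when nothing is displayed. Their provider pays for congestion through price markdowns and safety capacity. With employees alone, these payments grow as the square root of the market size. LWX close with two questions: how waiting information should be disclosed, and how a limit on price differences affects a blended workforce. We answer both at the level of large-market orders.

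### 1.1. Our Approach and Contributions

We keep the LWX model and let the service provider (SP) send each arriving customer a message that depends on the queue lengths. The *loss* of a deployment is its shortfall from the profit of a system without randomness. We ask three questions.

1. Does revealing the queues reduce the order of the loss?
2. How small can the loss be under any disclosure rule, and how does this depend on the workforce mix?
3. How much price differentiation does the improvement require?

We first show that a loss of order $\sqrt\Lambda$ is unavoidable with two hidden queues, with two visible queues, and with one queue under any disclosure rule (Theorem 1).

We then show that two queues under partial disclosure can do better (Theorem 2). The smaller workforce runs a cheap, slow service whose backlog absorbs the fluctuations of the whole market. Messages steer customers so that the larger workforce has a short queue and is rarely idle. The matching lower bound rests on a general inequality: the larger the price gap between two services, the smaller the fraction by which messages can move the cheaper service's demand.

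The improvement in order needs an uneven workforce. It occurs exactly when the smaller capacity $y$ satisfies $\Lambda^{3/4}\ll y\ll\Lambda$. Finally, a cap $\phi$ on the price gap adds a term $1/\phi$ to the loss, up to the ceiling $\sqrt\Lambda$ (Theorem 3).

### 1.2. Literature Review

Three lines of work are relevant.

**Blended workforces and differentiation.** Dong and Ibrahim (2020) and Lobel et al. (2024) compare employees and contractors for a single service. LWX add differentiated services with unobservable queues. Maglaras et al. (2018) and Nazerzadeh and Randhawa (2018) study differentiation in large systems through the scheduling of shared capacity. Our SP has dedicated queues and no scheduling decisions.

**Delay information.** Guo and Zipkin (2007) compare given levels of information. Lingenbrink and Iyer (2019) bring Bayesian persuasion (Kamenica and Gentzkow 2011) to a single queue, and we use their equilibrium notion. Anunrojwong et al. (2023) treat heterogeneous users of one queue. Griesbach et al. (2023) study parallel fluid queues with an exogenous unknown state. Here the unknown state is a pair of stochastic queues, and its distribution depends on the messages. The idea of absorbing fluctuations in a slow service class appears in Armony and Maglaras (2004), where the classes share servers.

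**Dynamic control of large queues.** Kim and Randhawa (2018) show that dynamic pricing reduces a square-root loss to roughly a cube root. Qu and Varma (2026) remove the remaining logarithm and prove a lower bound for all arrival controls. We use two devices found in the latter paper: a pointwise bound on stationary probabilities, and arrival rates that are ratios of powers of the queue length. In those papers the operator controls arrivals directly or through prices. With fixed prices, every change in arrivals must be supported by correct beliefs. This constraint produces the exponent $3/7$.

**Outline.** Section 2 gives the model. Section 3 develops the lower bounds, and Section 4 gives the construction and the optimal loss. Section 5 contains extensions, and Section 6 concludes. All proofs are in the appendices.

## 2. Problem Formulation

**Customer behavior.** Customers arrive as a Poisson process of rate $\Lambda$. Each has a private waiting sensitivity $\theta\sim U[0,1]$. A service with price $p$ and expected lead time $W$ gives utility $V-p-\theta W$, and balking gives zero. A customer chooses once, on arrival.

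**Service mechanism.** The standard service $s$ and the on-demand service $o$ are separate first-come-first-served lines. Line $i$ has $k_i$ workers of speed $\mu_i$ and is modeled as one exponential server of rate $m_i=k_i\mu_i$. Staffing levels are continuous.

Employees earn $w_s$ per hour, so their capacity costs $cm_s$, where $c=w_s/\mu_s$. Contractors come from a pool of size $K$ with reservation rates uniform on $[0,1]$. At per-service wage $w_o$ and throughput $\lambda_o$, participation gives $k_o^2=K\lambda_ow_o$. Capacity $m_o\le K\mu_o$ therefore costs $m_o^2/\kappa$, where $\kappa=K\mu_o^2$.

**Disclosure and equilibrium.** Let $N_i$ be the number of customers at line $i$. A customer who joins it has expected lead time $W_i=(N_i+1)/m_i$. A *disclosure rule* draws a message $\sigma$ for each arrival from a distribution that depends on $N=(N_s,N_o)$. The message set is arbitrary.

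An *equilibrium* consists of customer choices and a stationary distribution of the resulting chain. Each choice must be optimal given the posterior means $\widehat W_i=\mathsf E[W_i\mid\sigma]$. All expectations are in steady state. Write $a_i$ for $\Lambda$ times the fraction of types that choose line $i$ after message $\sigma$, and $\lambda_i=\mathsf Ea_i$.

**Deployment and loss.** The SP chooses capacities, constant prices $p_i=V-\varepsilon_i$, a disclosure rule, and an equilibrium. The profit is
$$\pi=p_s\lambda_s+p_o\lambda_o-cm_s-m_o^2/\kappa .$$
With an uninformative message, this is problem (5) of LWX.

The marginal costs of the two workforces agree at contractor capacity $y_o=c\kappa/2$. Throughout, we assume
$$V>c,\qquad c\mu_o<2,\qquad 0<y_o\le\Lambda. \tag{1}$$
The second condition says that $y_o$ does not exhaust the pool. Without randomness, the SP would choose $m_o=y_o$ and $m_s=\Lambda-y_o$, earning $\bar\pi=(V-c)\Lambda+y_o^2/\kappa$. Let
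$$y=\min\{y_o,\Lambda-y_o\}.$$

Let $b=\Lambda-\sum_i\lambda_i$ be the balking rate, $u_i=m_i-\lambda_i$ the idle capacity of line $i$, and $u=\sum_iu_i$. Completing the square gives the loss
$$\mathcal L=\bar\pi-\pi=\sum_i\varepsilon_i\lambda_i+(V-c)b+cu+\frac{(m_o-y_o)^2}{\kappa}. \tag{2}$$
We denote its infimum under no, full, and arbitrary disclosure by $\mathcal L^{\rm no}$, $\mathcal L^{\rm full}$, and $\mathcal L^{\rm opt}$. It is convenient to work with the *friction*
$$F=1+\sum_i\varepsilon_i\lambda_i+b+u,$$
which satisfies $\mathcal L\ge\min\{1,c,V-c\}\,(F-1)$.

We write $A\lesssim B$ if $A\le CB$ for all $\Lambda\ge\Lambda_0$, where $C$ and $\Lambda_0$ depend only on $V,c,\mu_o$. We write $A\asymp B$ if also $B\lesssim A$. In particular, these bounds are uniform in $K$.

Two modeling points deserve mention. LWX use the single-server queue as an approximation, whereas we take it as the model. Also, our lower bounds hold in every equilibrium, while our upper bounds exhibit one equilibrium.

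## 3. Limits of Disclosure: Lower Bounds

The first two results hold for any number of lines. Call a line *active* if $\lambda_i>0$. Number the $n$ active lines so that $0<\varepsilon_1\le\dots\le\varepsilon_n$, and put
$$t_k=\frac1\Lambda\sum_{i\ge k}a_i,\qquad \tau_k=\mathsf Et_k,\qquad t_{n+1}=\tau_{n+1}=0 .$$

### 3.1. Flow Balance and Persuasion

**Lemma 1 (Flow Balance).** *Parts (a) and (b) hold in steady state under any routing, whether or not it is an equilibrium.*

*(a) We have $u_i=m_i\Pr(N_i=0)$ and $\mathsf E[a_iW_i]=\mathsf EN_i$. If $\mathsf EN_i<\infty$, then $\operatorname{Cov}(a_i,W_i)=u_i\mathsf EW_i-1$.*

*(b) Let a set of lines have total queue length $Q$, arrival rate $a$, and capacity $M$. Put $\nu=\mathsf E(a-M)^++M-\mathsf Ea$. Then $\Pr(Q=q)\le\nu/M$ for all $q$, and $(2\mathsf EQ+1)\nu\ge M$.*

*(c) In equilibrium, for $1\le k\le n$, we have $\mathsf EN_k\le\Lambda\varepsilon_k$ and*
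$$(2k\Lambda\varepsilon_k+1)\bigl(F+\Lambda\mathsf E|t_{k+1}-\tau_{k+1}|\bigr)\ge\Lambda(1-\tau_{k+1})-F. \tag{3}$$

By (3), lines with small markdowns can stay busy only if the demand diverted from them varies. The next result limits this variation.

**Proposition 1 (Limit of Persuasion).** *Under any disclosure rule and in any equilibrium, if $2\le k\le n$ and $\varepsilon_k>\varepsilon_{k-1}$, then*
$$\mathsf E\left|\frac{t_k}{\tau_k}-1\right|\le\sqrt{\frac{n}{\Lambda(\varepsilon_k-\varepsilon_{k-1})}} .$$

Customers move toward a line only when they expect it to be relatively short. Steering therefore makes arrivals negatively correlated with lead times. By Lemma 1(a), however, each line's covariance is at least $-1$, whatever the size of the market.

### 3.2. Single Service, No Disclosure, and Full Disclosure

Together these results describe every deployment whose friction is well below $\sqrt\Lambda$.

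**Proposition 2 (Deployments with Small Friction).** *Suppose that at most two lines are active and $F\le\sqrt\Lambda/20$. Then exactly two are active, and with $B=\Lambda(\varepsilon_2-\varepsilon_1)$:*

*(a) $\Lambda\varepsilon_1\le2F$ and $\Lambda/(5F)\le B\le\Lambda F/\lambda_2$;*

*(b) $\mathsf E|a_2-\lambda_2|\ge\Lambda/(6F)$;*

*(c) $F\le\frac1{20}(\Lambda/F)^{3/2}\le\lambda_2\le m_2\le2\lambda_2\le10F^2$.*

Part (c) bounds the cheap line from both sides. It must be small, because every customer in it receives a deep markdown. It must also be large, because messages can move only a small fraction of its demand. The two bounds are compatible only if $F\ge\Lambda^{3/7}/4$.

**Theorem 1 (Square-Root Benchmarks).** *Under (1),*
$$\mathcal L^{\rm no}\asymp\mathcal L^{\rm full}\asymp\sqrt\Lambda .$$
*Moreover, every deployment with a single active line has $\mathcal L\gtrsim\sqrt\Lambda$ under every disclosure rule.*

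The last statement bounds the friction alone. It therefore also applies if the two workforces are merged into one first-come-first-served line with one price.

## 4. Partial Disclosure: Hybrid Model

### 4.1. A Slow Service as a Buffer

We now construct deployments that meet the requirements of Proposition 2.

**Proposition 3 (Construction).** *There are absolute constants $J\ge C\ge1$ with the following property. Let $\Lambda\ge1$ and $y>0$, and let $\ell$ be an integer with*
$$J\bigl(\sqrt y+\Lambda y^{-2/3}\bigr)\le\ell\le\sqrt\Lambda/J. \tag{4}$$
*Then there are capacities $m_2=y$ and $m_1=\Lambda-y+s$ with $0<s\le C\ell$, prices with $0<p_1-p_2\le C/\ell$, and a rule with finitely many messages. These admit an equilibrium in which nobody balks and $F\le C\ell$.*

Line 1 holds order $\ell$ customers, and line 2 holds order $\Lambda/\ell$. Demand is shifted to line 2 when line 1 is long or the buffer is low. Otherwise it is shifted to line 1, more strongly as that line empties.

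The difficulty is that customers who could see line 2 would keep its length nearly constant, and it would then absorb very little. The messages conceal most of its variation. They are randomized so that, after each message, the intended marginal customer is exactly indifferent between the lines.

### 4.2. Optimal Loss and the Value of Disclosure

**Theorem 2 (Optimal Loss).** *Under (1), with $0^{-2/3}=\infty$,*
$$\mathcal L^{\rm opt}\asymp\min\Bigl\{\sqrt\Lambda,\ \sqrt y+\frac{\Lambda}{y^{2/3}}\Bigr\}.$$
*In particular, $\mathcal L^{\rm opt}\gtrsim\Lambda^{3/7}$, and this order is attained when $y\asymp\Lambda^{6/7}$.*

The term $\sqrt y$ reflects the markdown paid to the customers in the buffer. The term $\Lambda/y^{2/3}$ reflects the limit of persuasion. Table 1 shows the resulting exponents. They measure the gap to $\bar\pi$, which itself increases with $K$.

**Table 1. Exponent of the loss for a supply pool $K=\Lambda^\beta$**

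| Supply pool | No disclosure | Full disclosure | Optimal disclosure |
|---|---|---|---|
| $0\le\beta\le3/4$ | $1/2$ | $1/2$ | $1/2$ |
| $3/4\le\beta\le6/7$ | $1/2$ | $1/2$ | $1-2\beta/3$ |
| $6/7\le\beta<1$ | $1/2$ | $1/2$ | $\beta/2$ |

**Corollary 1 (Value of Disclosure).** *Fix $V,c,\mu_o$, and let $\Lambda\to\infty$ along markets satisfying (1). Then $\mathcal L^{\rm opt}/\mathcal L^{\rm no}\to0$ if and only if $y/\Lambda^{3/4}\to\infty$ and $y/\Lambda\to0$.*

In this range, disclosure removes all but a vanishing fraction of the loss of the optimal LWX deployment. Keeping the workforces in separate lines is then also more profitable than merging them into one single-price line. Either workforce can provide the buffer, as long as it is the smaller one.

## 5. Extensions

### 5.1. A Cap on the Price Difference

Suppose that a regulator requires $|p_s-p_o|\le\phi$, where $\phi\ge0$.

**Theorem 3 (Price Cap).** *Under (1), uniformly in $\phi$ and with $1/0=\infty$, the optimal loss under the cap is of order*
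$$\min\Bigl\{\sqrt\Lambda,\ \sqrt y+\frac{\Lambda}{y^{2/3}}+\frac1\phi\Bigr\}.$$
*With no disclosure or full disclosure, it is of order $\sqrt\Lambda$ for every $\phi$.*

Equal prices thus eliminate the improvement in order, whereas a gap of order $\Lambda^{-3/7}$ always suffices to preserve it.

### 5.2. More Than Two Services

Let the SP divide the workforces among several lines, each with its own constant price, at the same total labor cost. Identity (2) is unchanged.

**Theorem 4 (Several Services).** *Under (1), every deployment with at most $n$ lines has*
$$\mathcal L\gtrsim\Lambda^{1/(3-(2/3)^{n-1})},$$
*with constants that also depend on $n$.*

The first three exponents are $1/2$, $3/7$, and $9/23$. No fixed number of services reaches $\Lambda^{1/3}$. We do not know whether the bound is tight for $n\ge3$.

### 5.3. Heterogeneity of Customers

The improvement relies on customers who are nearly insensitive to waiting.

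**Proposition 4 (No Very Patient Customers).** *If $\theta$ instead has any distribution on $[\theta_0,1]$ with $\theta_0>0$, then $F\ge\sqrt{\theta_0\Lambda}/2$ for any number of lines and any disclosure rule.*

## 6. Concluding Remarks

In the two-service model of LWX, disclosure can lower the loss exponent from $1/2$ to $3/7$ and no further. Any improvement in order requires two lines of very different sizes, different prices, and messages that reveal the queues only in part.

The results are asymptotic, and the constants in our construction are large. We make no claim about the size of the gain in small markets. The optimal exponent for three or more services remains open, as does the corresponding result for M/M/k lines.

## Appendix A. Proofs

**Proof of Lemma 1.** (a) In steady state, upcrossings and downcrossings of each level balance:
$$\mathsf E[a_i\mathbb 1\{N_i=q\}]=m_i\Pr(N_i=q+1). \tag{A1}$$
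Summing over $q$ gives $\lambda_i=m_i\Pr(N_i>0)$. Multiplying by $(q+1)/m_i$ before summing gives $\mathsf E[a_iW_i]=\mathsf EN_i=m_i\mathsf EW_i-1$. Subtracting $\lambda_i\mathsf EW_i$ gives the covariance.

(b) Let $I=\sum m_i\mathbb 1\{N_i=0\}$, summed over the set, so that $\mathsf EI=M-\mathsf Ea$. For $q\ge0$, level crossing gives $\mathsf E[a\mathbb 1\{Q=q-1\}]=\mathsf E[(M-I)\mathbb 1\{Q=q\}]$. Equivalently,
$$M\bigl(\Pr(Q=q)-\Pr(Q=q-1)\bigr)=\mathsf E[(a-M)\mathbb 1\{Q=q-1\}]+\mathsf E[I\mathbb 1\{Q=q\}].$$
Summing from level $0$ to level $q$ gives $M\Pr(Q=q)\le\nu$. Now add an independent $U[0,1]$ variable to $Q$. The sum is nonnegative and has density at most $\nu/M$, so its mean $\mathsf EQ+1/2$ is at least $M/(2\nu)$.

(c) Only types $\theta\le\varepsilon_k/\widehat W_k$ join line $k$, so $a_k\widehat W_k\le\Lambda\varepsilon_k$. Since $a_k$ is a function of the message, $\mathsf EN_k=\mathsf E[a_k\widehat W_k]\le\Lambda\varepsilon_k$.

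For the set $\{1,\dots,k\}$, we have $\mathsf EQ\le k\Lambda\varepsilon_k$ and $a\le\Lambda(1-t_{k+1})$. Also $M\ge\mathsf Ea=\Lambda(1-\tau_{k+1})-b$. Hence $\nu\le b+u+\Lambda\mathsf E|t_{k+1}-\tau_{k+1}|$, and (b) gives (3). ∎

**Proof of Proposition 1.** Write $\Delta=\varepsilon_k-\varepsilon_{k-1}$, $t=t_k$, and $\tau=\tau_k$. Treat balking as option $0$, with $\varepsilon_0=\widehat W_0=0$. The posterior means are integrable by Lemma 1(c). Type $\theta$ maximizes $v_i(\theta)=\varepsilon_i/\theta-\widehat W_i$. Define
$$\Psi(\theta)=\max_{i\ge k}v_i(\theta)-\max_{i<k}v_i(\theta).$$
As a function of $1/\theta$, this is continuous with slope at least $\Delta$. The types choosing a line $i\ge k$ therefore form the interval $(0,t)$, up to endpoints, and $t>0$. Moreover, $\Psi(t)\ge0$, with equality if $t<1$.

Take an independent copy of the message, and mark its quantities with primes. Let $i$ and $i'$ be the choices of type $\theta$ under the two messages. Optimality gives
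$$r(\theta):=(v_i-v_{i'})+(v'_{i'}-v'_i)=(\widehat W'_i-\widehat W_i)-(\widehat W'_{i'}-\widehat W_{i'})\ge0 .$$
If $t'<\theta<t$, then $i\ge k>i'$, and so
$$r(\theta)\ge\Psi(\theta)-\Psi'(\theta)\ge\Delta\Bigl(\frac1\theta-\frac1t\Bigr)+\Delta\Bigl(\frac1{t'}-\frac1\theta\Bigr).$$
The case $t<t'$ is symmetric. Integrating over types and any tie-breaking gives
$$\sum_{j=1}^n(a_j-a_j')(\widehat W_j'-\widehat W_j)\ge\Lambda\Delta\,(t-t')\Bigl(\frac1{t'}-\frac1t\Bigr).$$
By Lemma 1(a), the left side has mean $-2\sum_j\operatorname{Cov}(a_j,W_j)\le2n$. The right side has mean
$$2\Lambda\Delta\bigl(\tau\mathsf E[1/t]-1\bigr)=2\Lambda\Delta\,\mathsf E\frac{(t-\tau)^2}{t\tau}.$$
Since $\mathsf E[t\tau]=\tau^2$, Cauchy–Schwarz gives $(\mathsf E|t-\tau|)^2\le\tau^2n/(\Lambda\Delta)$. ∎

**Proof of Proposition 2.** We have $1\le F\le F^2\le\Lambda/400$. Since $b\le F$, some line is active, and $\varepsilon_1(\Lambda-b)\le F$ gives $\Lambda\varepsilon_1\le2F$. With one active line, (3) would give $5F^2\ge\Lambda-F$, which is false. Thus two lines are active.

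Apply (3) with $k=2$ and $\Lambda\varepsilon_2\le B+2F$. This gives $4BF\ge\Lambda-10F^2$, so $B\ge\Lambda/(5F)$. Also $B\lambda_2\le\Lambda\varepsilon_2\lambda_2\le\Lambda F$. This proves (a) and shows that $\lambda_2\le5F^2$.

Next, (3) with $k=1$ gives
$$5F\bigl(F+\mathsf E|a_2-\lambda_2|\bigr)\ge\Lambda-\lambda_2-F\ge\Lambda-6F^2,$$
which implies (b). By Proposition 1,
$$\frac{\Lambda}{6F}\le\lambda_2\sqrt{2/B}\le\lambda_2\sqrt{10F/\Lambda}.$$
Hence $\lambda_2\ge(\Lambda/F)^{3/2}/20\ge F$. Finally, $\lambda_2\le m_2\le\lambda_2+F\le2\lambda_2$. ∎

**Proof of Theorem 1.** *Lower bounds.* With one active line, Proposition 2 gives $F>\sqrt\Lambda/20$. The same holds with no disclosure, because a constant $a_2$ violates part (b).

Under full disclosure, suppose that $F\le\sqrt\Lambda/20$. Proposition 2 gives $4\sqrt\Lambda\le B\le\Lambda$, $\tau_2\le1/80$, and $\mathsf EN_1\le\Lambda\varepsilon_1\le2F$. By Proposition 1 and Markov's inequality, with probability at least $1/2$ we have both
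$$|t_2/\tau_2-1|\le6/\sqrt B\qquad\text{and}\qquad N_1\le8F.$$
On this event $t_2<1$, so the marginal type is indifferent:
$$\varepsilon_2/t_2-W_2=\max\{0,\ \varepsilon_1/t_2-W_1\}\in[0,\varepsilon_1/t_2].$$
It follows that
$$\frac{m_2}{\lambda_2}\,\frac{\tau_2}{t_2}\,B\le N_2+1\le\frac{m_2}{\lambda_2}\,\frac{\tau_2}{t_2}\,(B+2F).$$
Since $m_2\le2\lambda_2$, the total $N_1+N_2$ lies in a fixed interval of length $O(\sqrt B+F)=O(\sqrt\Lambda)$ on this event. By Lemma 1(b), each value of the total has probability at most $F/(\Lambda-F)$. Therefore $F\gtrsim\sqrt\Lambda$.

*Upper bound with no disclosure.* Use the common markdown $\varepsilon=\Lambda^{-1/2}$. Put $\lambda_o=(y_o-\sqrt\Lambda)^+$ and $\lambda_s=\Lambda-\lambda_o$. Give each line with positive demand the capacity $\lambda_i+\sqrt\Lambda$, and close any other line. All lead times equal $\varepsilon$, so this split is an equilibrium. The last term of (2) is zero if $\lambda_o>0$, and otherwise equals $cy_o/2\le c\sqrt\Lambda/2$. Thus $\mathcal L\lesssim\sqrt\Lambda$.

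*Upper bound with full disclosure.* Use the same markdown, with $m_o=y_o$ and $m_s=\Lambda-y_o$, omitting a line of zero capacity. Since $a_iW_i\le\Lambda\varepsilon$, the drift of $N_i^2/m_i$ is at most $2\Lambda\varepsilon+1-2N_i$. A stationary distribution exists by Foster's criterion.

Customers join only a line with the smallest lead time $W_{\min}$, and they balk only when $W_{\min}\ge\varepsilon$. By Lemma 1(a),
$$2\ge\sum_i\mathsf E[(m_i-a_i)W_i]\ge\mathsf E\Bigl[\Bigl(\Lambda-\sum_ia_i\Bigr)W_{\min}\Bigr]\ge b\varepsilon .$$
As $u=b$, identity (2) gives $\mathcal L\le(1+2V)\sqrt\Lambda$. ∎

**Proof of Proposition 3.** We use the two lemmas and the notation of Appendix B. Take the routing of Lemma B2. Part (b) of that lemma supplies absolute constants $g$ and $\Gamma$ for Lemma B1. Parts (c) and (d) give
$$\sup|\xi|\lesssim1/J,\qquad\|\xi\|_4^2\lesssim\chi/J^2,\qquad0<\chi\lesssim1/R\le1/J .$$
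Hence (B1) holds once $J$ is a large enough absolute constant.

Lemma B1 now implements the routing with
$$\Lambda\varepsilon_1\lesssim\frac{\Lambda(2\ell+1)}{m_1}\lesssim\ell,\qquad\varepsilon_2-\varepsilon_1\le\frac{y\,\mathsf ED}{\Lambda}\lesssim\frac1\ell .$$
Since $b=0$, $u=s$, and $y\le\ell^2$, we get $F\lesssim1+\ell+y/\ell+s\lesssim\ell$. The implied constants do not depend on $J$, so we may also take $J\ge C$. ∎

**Proof of Theorem 2.** *Lower bound.* Fix a small constant $\delta>0$. It suffices to consider deployments with $\mathcal L\le\delta\sqrt\Lambda$. For small $\delta$ and large $\Lambda$, Proposition 2 applies to them.

By (2) and $\kappa\le2\Lambda/c$,
$$|m_o-y_o|\le\sqrt{2\delta/c}\;\Lambda^{3/4},\qquad|m_s+m_o-\Lambda|=|u-b|\le F .$$
For small $\delta$, both capacities are therefore within $\Lambda^{3/4}$ of their fluid values. Line 2 is the smaller line because $m_2\le10F^2\le\Lambda/40$. Hence $|m_2-y|\le\Lambda^{3/4}$.

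Proposition 2(c) also gives $m_2\ge4\Lambda^{3/4}$, so $m_2\asymp y$. The same part now reads $(\Lambda/F)^{3/2}\lesssim y\lesssim F^2$. Thus $F\gtrsim\sqrt y+\Lambda y^{-2/3}\ge\Lambda^{3/7}$, and $\mathcal L\gtrsim F$.

*Upper bound.* Put $\ell=\lceil J(\sqrt y+\Lambda y^{-2/3})\rceil$. If $\ell>\sqrt\Lambda/J$, the claimed order is $\sqrt\Lambda$ and Theorem 1 applies.

Otherwise use Proposition 3. If $y=y_o$, contractors staff line 2 and the last term of (2) vanishes. If $y<y_o$, they staff line 1 with $m_o=y_o+s$. This is feasible for large $\Lambda$, because $K\mu_o=2y_o/(c\mu_o)$, $c\mu_o<2$, and $s\le\sqrt\Lambda=o(y_o)$. The last term of (2) is then $cs^2/(2y_o)\lesssim1$. In both cases $\mathcal L\lesssim\ell$. ∎

**Proof of Corollary 1.** By Theorems 1 and 2, the ratio is of order $\min\{1,\ (y/\Lambda)^{1/2}+(\Lambda^{3/4}/y)^{2/3}\}$. ∎

**Proof of Theorem 3.** The lower bound of Theorem 2 still applies, and it implies $F\lesssim\mathcal L$. By Proposition 2(a), either $F>\sqrt\Lambda/20$ or $\phi\ge1/(5F)$. Thus $\mathcal L\gtrsim\min\{\sqrt\Lambda,1/\phi\}$ as well. Together the two bounds give the stated lower bound.

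For the upper bound, repeat the proof of Theorem 2 with $\ell=\lceil J(\sqrt y+\Lambda y^{-2/3}+1/\phi)\rceil$. The price gap is at most $C/\ell\le\phi$. The deployments in the proof of Theorem 1 use equal prices and so satisfy every cap. ∎

**Proof of Theorem 4.** The exponent decreases in $n$, so we may assume that all $n$ lines are active. Put $e_k=2-(2/3)^{k-1}$, so that $e_1=1$ and $e_{k+1}=\frac23(1+e_k)$. Suppose that $F^{1+e_n}\le\delta\Lambda$, where $\delta$ is small in terms of $n$.

We show by induction that $\Lambda\varepsilon_k\lesssim F^{e_k}$, with constants independent of $\delta$. As before, $\Lambda\varepsilon_1\le2F$. Given the claim for $k<n$, put $B=\Lambda(\varepsilon_{k+1}-\varepsilon_k)$. If $B\le4F$, the claim for $k+1$ follows at once. Otherwise $\tau_{k+1}\le F/B\le1/4$, and (3) with Proposition 1 gives
$$F^{e_k}\bigl(F+\Lambda FB^{-3/2}\bigr)\gtrsim\Lambda .$$
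The term $F^{1+e_k}$ is at most $\delta\Lambda$. Hence $B^{3/2}\lesssim F^{1+e_k}$, that is, $B\lesssim F^{e_{k+1}}$. This completes the induction.

Now (3) with $k=n$ gives $F^{1+e_n}\gtrsim\Lambda$, a contradiction for small $\delta$. ∎

**Proof of Proposition 4.** Line $i$ is joined only if $\theta_0\widehat W_i\le\varepsilon_i$. Lemma 1(a) then gives $\mathsf EN_i\le\varepsilon_i\lambda_i/\theta_0$. Lemma 1(b), applied to all active lines, gives $(2F/\theta_0+1)F\ge\Lambda-F$. Hence $4F^2/\theta_0\ge\Lambda$. ∎

## Appendix B. Supplemental Results

A *routing* sends customers to line 2 at rate $\bar a_2(N)\in(0,\Lambda)$ and to line 1 at rate $\bar a_1=\Lambda-\bar a_2$, ignoring incentives. For a positive recurrent routing, define
$$D=W_2-W_1,\qquad G=\frac{D}{\mathsf ED}-1,\qquad\xi=\frac{\bar a_2}{\lambda_2}-1,\qquad\chi=-\mathsf E[\xi G].$$
Both $G$ and $\xi$ have mean zero. We write $\|\cdot\|_p$ for the $L^p$ norm in steady state.

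### B.1. Turning a Routing into an Equilibrium

**Lemma B1.** *Let $0<g\le1\le\Gamma$ and $\eta=g/(8\Gamma)$. Consider a positive recurrent routing that takes finitely many values, with $\lambda_2\le\Lambda/2$, $0<\mathsf ED<\infty$, and $\mathsf E[W_1\mid\bar a_2]\le\overline W$. Suppose that $\mathsf E|G|\ge2g$, $\|1+|G|\|_2\le\Gamma$, and*
$$\sup|\xi|\le\eta g/8,\qquad0<2\|\xi\|_4^2/\eta^2\le\chi\le g/8. \tag{B1}$$
*Then the routing arises in an equilibrium of a rule with finitely many messages, with*
$$\varepsilon_1\le4\Gamma^2\overline W/g^2,\qquad\varepsilon_2-\varepsilon_1=(1-\chi)\lambda_2\mathsf ED/\Lambda .$$

**Proof.** Each message will carry a label $z$, meaning that line 2 should receive rate $(1+z)\lambda_2$. Put
$$H_z=1+G-\frac{1-\chi}{1+z}=G+\frac{z+\chi}{1+z}.$$
At the stated price gap, type $(1+z)\lambda_2/\Lambda$ is indifferent between the lines exactly when $H_z$ has posterior mean zero. We must arrange this for every message. The random label $Z$ must also satisfy $\mathsf E[Z\mid N]=\xi$.

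*Step 1: one message for each value $z$ of $\xi/\eta$.* For these labels, (B1) gives $|H_z-G|\le g/2$. Since $\mathsf EG^+=\mathsf EG^-\ge g$, we have $\mathsf EH_z^\pm\ge g/2$. Also $|H_z|\le1+|G|$.

Let $e_z=\eta\,\mathsf E[H_z\mathbb 1\{\xi=\eta z\}]$. Let $E_z$ be the event $\{H_z<0\}$ if $e_z\ge0$, and the event $\{H_z>0\}$ otherwise. Send message $z$ with probability
$$P_z=\eta\,\mathbb 1\{\xi=\eta z\}+q_z\mathbb 1_{E_z},\qquad q_z=\frac{|e_z|}{\mathsf E[|H_z|\mathbb 1_{E_z}]}.$$
Then $\mathsf E[P_zH_z]=0$, as required.

Put $\zeta=\|\xi\|_4/\eta\le1/8$. We have $q_z\le\mathsf E[(1+|G|)\mathbb 1\{\xi=\eta z\}]/(4\Gamma)$. Cauchy–Schwarz therefore gives
$$\sum_zq_z|z|^j\le\zeta^j/4,\qquad j=0,1,2. \tag{B2}$$
In every state, the unused probability $P_*=1-\sum_zP_z$ lies in $[5/8,1]$. Also $\sum_zzP_z=\xi+S$, where $S=\sum_zzq_z\mathbb 1_{E_z}$ and $|S|\le\zeta/4$.

*Step 2: two more messages.* For $h\in[\zeta,1)$, add two new messages with labels $-h$ and $\zeta$. Send them with probabilities
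$$P_-=\frac{P_*\zeta+S}{h+\zeta},\qquad P_+=\frac{P_*h-S}{h+\zeta}.$$
These sum to $P_*$, and $-hP_-+\zeta P_+=-S$. Hence $\mathsf E[Z\mid N]=\xi$. The numerators lie in $[3\zeta/8,5\zeta/4]$ and $[3h/8,5h/4]$, respectively. For every $h$,
$$\mathsf E[(1+Z)H_Z]=\mathsf E[(1+\xi)(1+G)]-(1-\chi)=0. \tag{B3}$$

*Step 3: choosing $h$.* The quantity $\mathsf EH_Z=1-(1-\chi)\mathsf E[1/(1+Z)]$ is continuous in $h$. At $h=\zeta$ we have $Z\ge-1/8$, and (B2) gives $\mathsf EZ^2\le(\eta+\frac14+1)\zeta^2\le\frac{11}8\zeta^2$. Since $\mathsf EZ=0$,
$$\mathsf E\frac1{1+Z}=1+\mathsf E\frac{Z^2}{1+Z}\le1+2\zeta^2\le1+\chi .$$
Thus $\mathsf EH_Z>0$ at $h=\zeta$. As $h\uparrow1$, we have $\mathsf EH_Z\to-\infty$, because $P_-\ge3\zeta/16$. Choose $h$ with $\mathsf EH_Z=0$.

Put $e_-=\mathsf E[P_-H_{-h}]$ and $e_+=\mathsf E[P_+H_\zeta]$. Step 1 and the choice of $h$ give $e_-+e_+=0$. Step 1 and (B3) give $(1-h)e_-+(1+\zeta)e_+=0$. Therefore $e_-=e_+=0$.

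After every message, the posterior mean of $D$ is now $(1-\chi)\mathsf ED/(1+z)>0$. Exactly the types below $(1+z)\lambda_2/\Lambda\in(0,1)$ prefer line 2.

*Step 4: participation.* Let $\varepsilon_1$ be the largest posterior mean of $W_1$, so that nobody balks. The state-dependent arrival rates are then $\bar a_1$ and $\bar a_2$, and beliefs are correct.

It remains to bound $\varepsilon_1$. After a message from Step 1, the posterior is a mixture of the laws conditional on $\{\xi=\eta z\}$ and on $E_z$. Cauchy–Schwarz gives $\Pr(E_z)\ge g^2/(4\Gamma^2)$, so the posterior mean is at most $4\Gamma^2\overline W/g^2$. The probabilities $P_\pm$ vary across states by a factor of at most $10/3$. The other two posterior means are therefore at most $4\overline W$. ∎

### B.2. The Routing

In this subsection, implied constants are absolute. They do not depend on $J$, provided that $J$ is large enough.

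**Lemma B2.** *Assume (4), and put $R=\Lambda/\ell$. There are capacities $m_2=y\le\Lambda/2$ and $m_1=\Lambda-y+s$ with $s\asymp\ell$, and a positive recurrent routing with finitely many values, such that:*

*(a) $\mathsf E[N_1\mid\bar a_2]\le2\ell$;*

*(b) $y\,\mathsf ED\asymp R$, $\ \mathsf E|G|\gtrsim1$, and $\|G\|_2\lesssim1$;*

*(c) $\sup|\xi|\lesssim1/J$ and $\|\xi\|_4\lesssim1/(J\sqrt R)$;*

*(d) $\chi\asymp1/R$.*

**Proof.** Condition (4) implies
$$\ell\ge J\Lambda^{3/7},\qquad\Lambda\ge J^{28},\qquad R\ge J\sqrt\Lambda\ge J^2\ell,\qquad(JR)^{3/2}\le y\le\Lambda/J^4. \tag{B4}$$

*Step 1: definition.* Put
$$x=\ell^{3/2}\Lambda^{-1/4}\in[1,\ell],\qquad1-\rho=\frac{y}{J\Lambda\sqrt R}\in[1/\ell,1).$$
Let $f$ be the probability distribution on the nonnegative integers with
$$f_k\propto(x+\min\{k,\ell\})^4\rho^{(k-\ell)^+}.$$
The normalizing sum lies between $\ell^5/5$ and $32\ell^5$. Hence $f_k\asymp(x+k)^4/\ell^5$ for $k\le\ell$, and $f_0\asymp1/R$.

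Set $m_1=(\Lambda-y)/(1-2f_0)\asymp\Lambda$, so that $s=2f_0m_1\asymp\ell$. Let $\alpha_k=m_1f_{k+1}/f_k$. This equals $m_1(1+1/(x+k))^4$ for $k<\ell$ and $\rho m_1$ for $k\ge\ell$. The sequence is nonincreasing, and
$$0\le\alpha_k-m_1\le15m_1/(x+k)\qquad(k<\ell). \tag{B5}$$
Define
$$\bar a_1=\begin{cases}\alpha_{N_1},&N_1<\ell\text{ and }N_2\ge R,\\ \rho m_1,&\text{otherwise.}\end{cases}$$
Thus $\bar a_1\le\alpha_{N_1}$, with strict inequality only if $N_2<R$.

In the second case, $\bar a_2=y+d$, where $d=(1-\rho)m_1-s\asymp y/(J\sqrt R)\ge R$. In the first case, (B4) and (B5) give
$$|\bar a_2-y|\lesssim\frac{\Lambda}{x+N_1}\le\frac\Lambda x\le R^{5/4}\le\frac yJ. \tag{B6}$$
So $\bar a_2\in(0,\Lambda)$ everywhere, and the chain is irreducible.

*Step 2: stability.* For $k\ge-1$, put $\gamma_k=f_0\sum_{j>k}f_j/f_{k+1}$. Since the ratios $f_{k+1}/f_k$ are nonincreasing, $1=\gamma_{-1}\ge\gamma_0\ge\dots>0$. Direct substitution gives
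$$m_1\gamma_{k-1}-\alpha_k\gamma_k=m_1f_0=s/2\qquad(k\ge0).$$
Let $Y=N_2+\sum_{0\le k<N_1}(1-\gamma_k)$. Its jumps have size at most one, and $N_2\le Y\le N_1+N_2$. With $\mathcal A$ the generator of the chain,
$$\begin{aligned}\mathcal AY&=-s+m_1\gamma_{N_1-1}-\bar a_1\gamma_{N_1}+y\mathbb 1\{N_2=0\}\\&=-s/2+(\alpha_{N_1}-\bar a_1)\gamma_{N_1}+y\mathbb 1\{N_2=0\}.\end{aligned}$$

Put $T=(Y-R)^+$. The total jump rate is at most $3\Lambda$, so Taylor's theorem gives
$$\mathcal AT^3\le3T^2\mathcal AY+9\Lambda(T+1),\qquad\mathcal AN_1^3\le3N_1^2(\bar a_1-m_1)+9\Lambda(N_1+1).$$
When $N_2<R$ we have $T\le N_1$. In every state, therefore,
$$T^2(\alpha_{N_1}-\bar a_1)\gamma_{N_1}+N_1^2(\bar a_1-m_1)\le N_1^2(\alpha_{N_1}-m_1)\le15m_1\ell .$$
Using $9\Lambda T\le sT^2/2+41\Lambda^2/s$, we obtain
$$\mathcal A(T^3+N_1^3)\le-sT^2+\frac{41\Lambda^2}{s}+9\Lambda(N_1+2)+45m_1\ell+3yN_1^2\mathbb 1\{N_2=0\}. \tag{B7}$$
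For fixed parameters, $\mathcal AN_1^4=-4(1-\rho)m_1N_1^3+O(N_1^2+1)$. The drift of $T^3+N_1^3+N_1^4$ thus tends to $-\infty$ as $N_1+N_2\to\infty$. By Foster's criterion, the chain is positive recurrent.

*Step 3: line 1.* Nobody is turned away, so $u_1+u_2=s$ and $\Pr(N_1=0)\le s/m_1=2f_0$. By (A1) and $\bar a_1\le\alpha_{N_1}$, induction gives $\Pr(N_1=k)\le2f_k$ for all $k$.

For $k\ge\ell$, (A1) gives $\Pr(N_1=k+1)=\rho\Pr(N_1=k)$. Hence $\mathsf E[N_1\mid N_1\ge\ell]\le2\ell$ and $\|N_1\|_4\lesssim\ell$. Each level set of $\bar a_2$ either contains $\{N_1\ge\ell\}$ or is disjoint from it. This proves (a).

By (B6),
$$\mathsf E(\bar a_2-y)^4\lesssim d^4+\sum_{k<\ell}\frac{(x+k)^4}{\ell^5}\cdot\frac{\Lambda^4}{(x+k)^4}=d^4+R^4\lesssim\Bigl(\frac{y}{J\sqrt R}\Bigr)^4 .$$
Also $\sup|\bar a_2-y|\lesssim y/J$, so $\lambda_2\asymp y$. Centering at $\lambda_2$ instead of $y$ at most doubles these norms. This proves (c).

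*Step 4: line 2.* For $k<R$, (A1) gives $\Pr(N_2=k+1)=(1+d/y)\Pr(N_2=k)$. By (B4), $dR/y\asymp\sqrt R/J\ge\Lambda^{1/5}$. For large $J$, therefore,
$$\Pr(N_2=0)\le(1+d/y)^{-R}\le\Lambda^{-4}. \tag{B8}$$

We use the following comparison theorem (Meyn and Tweedie 2009, Theorem 14.3.7, applied after uniformization). For a positive recurrent chain with bounded jump rates, if $U,g_1,g_2$ are nonnegative and finite and $\mathcal AU\le-g_1+g_2$, then $\mathsf Eg_1\le\mathsf Eg_2$.

Apply it to (B7). By Cauchy–Schwarz and (B8), the last term of (B7) has mean $\lesssim y\ell^2\Lambda^{-2}\le1$. Thus $\mathsf ET^2\lesssim R^2+\Lambda\lesssim R^2$. Since $N_2\le R+T$, the total $Q=N_1+N_2$ satisfies $\|Q\|_2\lesssim R$.

Lemma 1(b) gives $\Pr(Q=q)\le s/\Lambda\lesssim1/R$ for all $q$. Hence $\mathsf E|Q-v|\gtrsim R$ uniformly over real $v$, including $v=0$. Moreover, $|yD-Q|\le2(N_1+1)$, so $\|yD-Q\|_2\lesssim\ell\le R/J^2$. For large $J$ we conclude that
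$$y\,\mathsf ED\asymp R,\qquad y\,\mathsf E|D-\mathsf ED|\gtrsim R,\qquad y\|D\|_2\lesssim R .$$
This proves (b).

*Step 5: the covariance.* Since $\bar a_1+\bar a_2=\Lambda$, Lemma 1(a) gives
$$\chi\,\lambda_2\,\mathsf ED=-\operatorname{Cov}(\bar a_1,W_1)-\operatorname{Cov}(\bar a_2,W_2)=2-u_1\mathsf EW_1-u_2\mathsf EW_2 .$$
Here $u_1\mathsf EW_1\lesssim\ell^2/\Lambda\le J^{-2}$. Also $u_2\mathsf EW_2=\Pr(N_2=0)(\mathsf EN_2+1)\lesssim\Lambda^{-3}$. For large $J$, the right side therefore lies in $[1,2]$. Since $\lambda_2\mathsf ED\asymp R$, part (d) follows. ∎
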